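# Separating Line Cut Constraints with One Counting Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borndörfer, Neumann, and Pfetsch showed that the line cut constraints of the *line connectivity problem* admit polynomial time separation. We give a short proof that uses neither an auxiliary network nor a flow or cut subroutine. It consists of one counting identity for a matrix indexed by the lines and one exchange step on this matrix. It applies to every terminal set and every nonnegative rational point.

## 1 Introduction

An instance of the *line connectivity problem* [2] consists of an undirected graph $G=(V,E)$, *terminals* $T\subseteq V$, and a family $L$ of simple paths with costs, the *lines*. One looks for a cheapest subfamily that connects the terminals. For $W\subseteq V$, let $L_{\delta(W)}$ be the set of lines that use an edge with exactly one end in $W$. The integer program of [2] rests on the *line cut constraints*

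$$
\sum_{\ell\in L_{\delta(W)}}x_\ell\ \ge\ 1,\qquad \emptyset\subsetneq W\cap T\subsetneq T.
$$

Their *separation problem* asks, for a rational $x\ge 0$, to find a violated constraint or to confirm that there is none. Theorem 3.3 of [2] states that polynomial time suffices, and we reprove this result. See [1] for the further theory of the problem.

The proof in [2] builds a digraph on two copies of the lines, normalizes its minimum cuts, translates them into line cuts, and calls a minimum cut algorithm. The simplest proof we know of treats the lines as hyperedges and uses Lawler's network [9]; see [3] and, for a recent account, [13, Lemmas 2.1 and 9.2]. Lawler's reduction is short, but it only passes the problem on. A complete proof along this route has three parts: the correspondence of cuts, the max-flow min-cut theorem, and the analysis of a polynomial flow algorithm. The network can also be emulated on the hypergraph itself [6, 11]. The flow-free method of Klimmek and Wagner [8] covers the case $T=V$.

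Our proof needs none of the three parts as a separate step, and it invokes no outside result. A single identity, stated directly for line cuts, certifies both possible answers. No cut has to be translated, and no optimum has to be reached. Moreover, the one threshold that exposes a violated constraint also bounds the number of iterations. The gain lies in the complete argument; we claim no gain in running time.

The ingredients are classical. A transportation matrix with slack on its diagonal is Orden's device for transshipment [10], and a related doubling derives Menger's theorem from König's, see Hoffman [7]. Two copies of each line also occur in [2, 9]. Our exchange step is an augmentation in the sense of Ford and Fulkerson [5], and geometric progress through large augmentations is an idea of Edmonds and Karp [4]. What we add is their combination into a direct separation proof.

Section 2 introduces the matrix and proves the identity. Section 3 contains the exchange step and the theorem. Section 4, which the theorem does not need, treats minimum line cuts.

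## 2 Transfer Tables

We may assume $|T|\ge2$ and $n:=|L|\ge1$, as separation is trivial otherwise. Let $q\ge 1$ be a common denominator of the entries of $x$, of polynomial encoding length, e.g., the product of their denominators. Put $z:=qx\in\mathbb Z_+^L$ and $z(L'):=\sum_{\ell\in L'}z_\ell$. The constraints then read $z(L_{\delta(W)})\ge q$.

Fix distinct terminals $s,t$, and call $W$ an *$(s,t)$-set* if $s\in W\subseteq V\setminus\{t\}$. In inclusions and intersections, a line stands for its node set, and $s$ and $t$ stand for $\{s\}$ and $\{t\}$.

A *transfer table*, or *table* for short, is a nonnegative integer matrix $y$ with rows $L\cup\{s\}$ and columns $L\cup\{t\}$ that has two properties:

- **(T1)** For each line $\ell$, row $\ell$ and column $\ell$ each sum to $z_\ell$. Row $s$ and column $t$ each sum to $q$.
- **(T2)** Apart from $y_{st}$, an entry is positive only if its row and its column share a node.

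We call $y_{st}$ the *defect* of $y$. The *diagonal table* has $y_{st}=q$, $y_{\ell\ell}=z_\ell$ for $\ell\in L$, and zeros elsewhere. Figure 1 shows two tables.

$$
\begin{array}{c|ccccc}
 & t&\ell_1&\ell_2&\ell_3&\ell_4\\\hline
s&2&\cdot&\cdot&\cdot&\cdot\\
\ell_1&\cdot&1&\cdot&\cdot&\cdot\\
\ell_2&\cdot&\cdot&1&\cdot&\cdot\\
\ell_3&\cdot&\cdot&\cdot&1&\cdot\\
\ell_4&\cdot&\cdot&\cdot&\cdot&1
\end{array}
\qquad\qquad
\begin{array}{c|ccccc}
 & t&\ell_1&\ell_2&\ell_3&\ell_4\\\hline
s&1&1&\cdot&\cdot&\cdot\\
\ell_1&\cdot&\cdot&\cdot&1&\cdot\\
\ell_2&\cdot&\cdot&1&\cdot&\cdot\\
\ell_3&1&\cdot&\cdot&\cdot&\cdot\\
\ell_4&\cdot&\cdot&\cdot&\cdot&1
\end{array}
$$

**Figure 1:** The example of [2, Figure 2], with $\ell_1=\{s,d\}$, $\ell_2=\{s,a\}$, $\ell_3=\{d,c,a,b,t\}$, $\ell_4=\{c,t\}$, $x\equiv\frac12$, and $q=2$. *Left:* The diagonal table. *Right:* The table after one exchange step of Section 3. The next step finds the violated constraint of $W=\{s,a,d\}$.

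For an $(s,t)$-set $W$, let

$$
B(W):=\{(\ell,m)\in L\times L \mid \ell\not\subseteq W,\ m\cap W\ne\emptyset\}.
$$

**Lemma 2.1.** *Every table $y$ and every $(s,t)$-set $W$ satisfy*

$$
z(L_{\delta(W)})\;=\;q-y_{st}+\sum_{(\ell,m)\in B(W)}y_{\ell m}.
$$

*Proof.* Let $M$ be the set of lines that meet $W$, and let $I\subseteq M$ be the set of lines contained in $W$. Since lines are connected, $L_{\delta(W)}=M\setminus I$.

The entries in the columns $M$ add up to $z(M)$. We count them by rows. By (T2), the rows $I\cup\{s\}$ have all their positive entries in these columns, except for $y_{st}$. So they contribute $z(I)+q-y_{st}$. The remaining rows contribute the sum over $B(W)$. Subtracting $z(I)$ gives the claim. $\square$

## 3 A Separation Algorithm

By Lemma 2.1, a table of defect zero proves the constraints of all $(s,t)$-sets. On the other hand, $W$ gives a violated constraint if the entries in $B(W)$ add up to less than the defect. We therefore enlarge $W$ as long as $B(W)$ contains a large entry.

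**Proposition 3.1.** *Given a table $y$ of defect $r>0$, one can find in polynomial time either an $(s,t)$-set $W$ with $z(L_{\delta(W)})<q$ or a table of defect at most $(1-1/n^2)\,r$.*

*Proof.* Let $\Delta:=\lceil r/n^2\rceil\le r$, and start with $W=\{s\}$. While $t\notin W$ and some pair $(\ell,m)\in B(W)$ has $y_{\ell m}\ge\Delta$, pick such a pair and add the nodes of $\ell$ to $W$. No row is picked twice, so there are at most $n$ picks.

Suppose that the search ends with $t\notin W$. Then each of the at most $n^2$ entries in $B(W)$ is at most $\Delta-1<r/n^2$. Lemma 2.1 gives $z(L_{\delta(W)})<q$.

Otherwise, the row of the last picked pair contains $t$. The column of every picked pair contains $s$ or meets the row of an earlier picked pair. Tracing back from the last pair, we obtain picked pairs $(\ell_1,m_1),\dots,(\ell_k,m_k)$, $k\ge1$, such that, with $\ell_0:=s$ and $m_0:=m_{k+1}:=t$,

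$$
y_{\ell_im_i}\ge\Delta\quad\text{and}\quad \ell_i\cap m_{i+1}\ne\emptyset\qquad\text{for } i=0,\dots,k.
$$

In each row $\ell_i$, move $\Delta$ units from column $m_i$ to column $m_{i+1}$. The rows $\ell_i$ are distinct, so all entries stay nonnegative. Row sums do not change. Neither do column sums, because $(m_1,\dots,m_{k+1})$ is a cyclic shift of $(m_0,\dots,m_k)$. Property (T2) persists because $\ell_i$ meets $m_{i+1}$. The result is a table of defect $r-\Delta\le(1-1/n^2)\,r$. $\square$

**Theorem 3.2.** *Given $G$, $T$, $L$, and $x\in\mathbb Q_+^L$, one can in polynomial time find a line cut constraint violated by $x$ or establish that none exists.*

*Proof.* Fix $s\in T$. Since $W$ and $V\setminus W$ give the same constraint, it suffices to examine the $(s,t)$-sets for each $t\in T\setminus\{s\}$.

Start with the diagonal table and apply Proposition 3.1 repeatedly. Stop when it returns a violated constraint or when the defect is zero. In the latter case, all $(s,t)$-sets satisfy their constraints by Lemma 2.1.

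After $j$ exchanges, the defect is an integer of size at most $qe^{-j/n^2}$. Hence there are at most $n^2\ln q+1$ rounds, which is polynomial in the input length. By (T1), all entries remain integers between $0$ and $\max\{q,z(L)\}$. $\square$

The remaining inequalities $0\le x_\ell\le1$ of the LP relaxation are checked one by one.

## 4 Minimum Line Cuts

The flow-based proofs also find a most violated constraint, and they do so in strongly polynomial time if a suitable flow algorithm is used. The iteration bound above depends on $\ln q$. Both additional features can nevertheless be obtained from tables.

For the second feature we quote Tardos [12]: a minimum cost circulation, integral if the bounds are integral, can be computed in strongly polynomial time.

**Corollary 4.1.** *Let $x\in\mathbb Q^L_+$, and let $s,t$ be distinct terminals.*

1. *An $(s,t)$-set minimizing $z(L_{\delta(W)})$ can be found by polynomially many runs of the algorithm of Section 3.*
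2. *It can also be found in strongly polynomial time by solving one transportation problem.*

*Proof.* Lemma 2.1, Proposition 3.1, and the iteration bound remain valid if $q$ is replaced by any positive integer $h$, with $z$ unchanged.

1\. The algorithm thus finds an $(s,t)$-set with $z(L_{\delta(W)})<h$ whenever one exists. Bisection over $h\in\{1,\dots,z(L)+1\}$ determines the least such $h$, and the set found for this $h$ is a minimizer.

2\. Take $h=z(L)+1$. Finding a table of least defect $r$ is a transportation problem, so [12] applies. Lemma 2.1 gives $z(L_{\delta(W)})\ge h-r$ for all $(s,t)$-sets; in particular, $r>0$.

Run the search of Proposition 3.1 on this table with $\Delta=1$. It cannot reach $t$, since an exchange would lower the defect. So it ends with a set $W$ for which all entries in $B(W)$ vanish, and $z(L_{\delta(W)})=h-r$. $\square$
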